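# Exact Optimization of Cubic and Multihomogeneous Forms over Unit Spheres: Tight Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, under the exponential time hypothesis (ETH), no algorithm running in time $2^{o(n)}$ can compare the maxima of two cubic forms in $n$ variables over the unit sphere. Nor can it find a unit vector having constant correlation with a global maximizer. Earlier reductions excluded only time $2^{o(\sqrt n)}$. We then treat every format of order at least three over a product of spheres. If the format has $N$ coefficients and generically $E$ complex KKT points, a global maximizer of any form can be located in randomized time polynomial in $N$, $E$ and the number of bits. Conversely, the format encodes 3-SAT with $c\log E-C\log N$ clauses. Under randomized ETH, the complexity is therefore $E^{\Theta(1)}$ along every regular sequence of formats in which $E$ is superpolynomial in $N$. The lower bounds concern maximizers and exact optimal values, not approximate optimal values.

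**Keywords:** polynomial optimization, cubic form, shifted power method, singular vector tuples, exponential time hypothesis

**AMS subject classification:** 90C23, 90C60, 15A69, 68Q17, 14Q20

## 1. Introduction

Maximizing a form over a product of unit spheres is the common core of best rank-one tensor approximation (De Lathauwer *et al.* 2000), tensor eigenvalue computation (Kolda & Mayo 2011), and tests for strong ellipticity and entanglement (Wang *et al.* 2009). The problem reads

$$
\begin{aligned}
\max\ & f(x_1,\dots,x_s)=\mathcal A x_1^{d_1}\cdots x_s^{d_s}\\
\text{s.t. }\ & \|x_i\|=1,\quad x_i\in\mathbb R^{n_i},\quad i=1,\dots,s,
\end{aligned}\tag{1.1}
$$

where $\mathcal A$ is a partially symmetric tensor. The pairs $(n_i,d_i)$ are the *blocks* of the problem, their list is its *format*, and $d=\sum d_i$ is its *order*. For $d\le2$ the problem is one of linear algebra.

The methods for $d\ge3$ are either local or global. The shifted power method (Kolda & Mayo 2011), extended to arbitrary formats by Wang (2015), is cheap but guarantees only KKT points. Sum-of-squares relaxations (Lasserre 2001) and critical point methods (Basu *et al.* 2006) are global but expensive. The latter take time $d^{O(n_1+\dots+n_s)}$. Polynomial algorithms exist in special situations, such as a fixed number of variables (Friedland & Wang 2020) or of quadratic forms (Grigoriev & Pasechnik 2005).

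It is natural to ask what a global solution must cost in a given format. Friedland and Ottaviani (2014) computed the generic number $E$ of complex KKT points. This number is the Euclidean distance degree of the variety of rank-one tensors, and it is commonly used as an algebraic measure of difficulty (Draisma *et al.* 2016). A count of critical points, however, does not by itself bound the running time from below.

The known lower bounds leave a gap even for cubic forms. Problem (1.1) is NP-hard for cubic, trilinear and biquadratic forms (Nesterov 2003, Hillar & Lim 2013, Ling *et al.* 2009). For cubic forms in $n$ variables, the strongest bound we know of is $2^{\Omega(\sqrt n)}$ under ETH (Song *et al.* 2019), whereas $E=2^n-1$. For constant relative error there are quasi-polynomial bounds (Harrow & Montanaro 2013).

The square root has a structural cause. Maximizing the cubic $\sum_j z_jp_j(u)$ over unit vectors $z$ gives $(\sum_jp_j(u)^2)^{1/2}$, so a cubic form rewards squares and does not penalize them. The usual way to impose a penalty is to reward a complementary sum of squares, and this takes quadratically many variables $z_j$.

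In this paper, we close the gap for the problems of locating a maximizer and of comparing maxima, first for cubic forms and then for all formats. Below, $N$ is the number of coefficients of $f$, and $c,C$ are positive absolute constants. Our contributions are the following.

1. Under ETH, comparing the maxima of two cubic forms takes time $2^{\Omega(n)}$. So does finding a unit vector with constant correlation with a maximizer (Theorem 3.1).
2. Every format of order at least three encodes 3-SAT with $c\log E-C\log N$ clauses. It also contains a form with at least $E^c/N^C$ strict local maximizers (Theorem 4.1).
3. A randomized algorithm solves every instance, including degenerate ones, in time polynomial in $N$, $E$ and the number of bits (Theorem 5.1). Under randomized ETH this is optimal, up to the constant in the exponent, along the regular sequences of formats defined in Corollary 5.1.

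The maxima in our cubic instances can differ by a doubly exponentially small amount. We therefore do not improve the bound of Song *et al.* (2019) for approximating the optimal *value* of a cubic form.

The main idea is to compute with products of unit quaternions. These preserve norms, so no penalty is needed, and a cubic form can simulate each product with four new variables. The construction uses several known devices:

- Boolean gates built from commutators (Maurer & Rhodes 1965, Barrington 1989);
- the storage of a whole assignment in one point of the unit circle, in the spirit of Plaisted (1984);
- the use of extremely small quantities to move a solution by a constant distance (Etessami & Yannakakis 2010).

Other borrowed tools are credited where they appear.

The rest of the paper is arranged as follows. Section 2 fixes the notation. Section 3 treats cubic forms, and Section 4 treats general formats. Section 5 presents the algorithm and its complexity.

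## 2. Preliminaries and Notations

We assume $n_1\ge\dots\ge n_s\ge2$ and $d\ge3$, and put $m_i=n_i-1$. Then $N=\prod_i\binom{m_i+d_i}{d_i}$, so that $2^s\le\prod n_i\le N$ and $d_i\le N$. The feasible set of (1.1) is denoted by $\Sigma$, and $\lambda(f)=\max_\Sigma f$. By Euler's identity, the KKT conditions are

$$\nabla_{x_i}f(x)=d_if(x)\,x_i,\qquad i=1,\dots,s.\tag{2.1}$$

Logarithms are to base 2. The constants $c,C$ and all implied constants are absolute, and may change from line to line.

A form is given by its $N$ coefficients, which are integers of at most $L$ bits. We clear denominators without comment, using the same factor for forms that are to be compared. We study two problems.

- **Locate.** Given $f$ and $L$, find a rational point within distance $2^{-L}$ of a global maximizer of $f$.
- **Compare.** Given $f$ and $g$ of the same format, decide whether $\lambda(f)>\lambda(g)$.

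A *formula* is a 3-CNF formula, with repeated literals allowed. By the sparsification lemma (Impagliazzo *et al.* 2001), ETH is equivalent to the following statement: for some $c_0>0$, no algorithm decides satisfiability of formulas with $\nu$ clauses in time $O(2^{c_0\nu})$. *Randomized ETH* asserts the same for bounded-error algorithms.

Friedland and Ottaviani (2014, Section 4) proved that a generic form has exactly $E$ singular vector tuples in the product of complex projective spaces, where

$$E=\sum_{0\le a_i\le m_i}\ [t_1^{a_1}\cdots t_s^{a_s}]\ \prod_{i=1}^s\Big(\sum_{j=1}^s d_jt_j-t_i\Big)^{a_i}\tag{2.2}$$

and the bracket extracts a coefficient. In particular, a generic real form has at most $2^sE$ KKT points on $\Sigma$.

To estimate $E$, number the $d$ index *positions* of the tensor block by block, so that block $i$ owns $d_i$ consecutive positions. Let $q$ and $k$ be the values of $m_i$ for the owners of positions 2 and 3, respectively. Let $J$ be the set of blocks that own a position numbered 3 or higher, and put $m=\sum_{i\in J}m_i$. Then $k=\max_{i\in J}m_i\le\min(m,q)$. The *weight* of the format is

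$$W=\sum_{i\in J}m_i\log\frac{2d_i(m+q)}{m_i}=W_1+W_2+W_3,$$

where

$$W_1=\sum_{i\in J}m_i\log d_i,\qquad W_2=\sum_{i\in J}m_i\log\frac m{m_i},\qquad W_3=m\log\frac{2(m+q)}m\ \ge m.$$

**Lemma 2.1.** *Every format satisfies $E\le N2^{4W}$.*

*Proof.* The sum (2.2) has at most $N$ terms. Fix one of them, give block $i$ a set of $a_i$ tokens, and forbid one position of block $i$ to these tokens. The term counts the ways to send all tokens to permitted positions so that each block $j$ receives $a_j$ tokens.

If the term is nonzero, there are at most $2(m+q)$ tokens. For $d_1\ge2$ this follows from $\sum m_i\le m+q$. For $d_1=1$, block 1 receives only tokens of other blocks, so $a_1\le\sum_{i>1}a_i\le m+q$.

The tokens sent to a block $j\in J$, together with their positions, can therefore be chosen in at most $(2e(m+q)d_j/m_j)^{m_j}$ ways. The remaining tokens go to blocks outside $J$, which own at most two positions. Such a token has at most two choices, and at most one if its own block lies outside $J$. Hence the term is at most $(2e)^m2^W\le2^{4W}$. $\square$

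We say that a format $F'$ is *contained* in $F$ if the blocks of $F'$ can be distributed among those of $F$ so that each block $(n_i,d_i)$ receives either

- (a) one block $(n',d')$ with $n'\le n_i$ and $d_i-d'$ even and nonnegative, or
- (b) any number of blocks, possibly none, of total dimension less than $n_i$ and total degree $d'\le d_i$.

For a form $f$ of format $F'$, define the form $\iota f$ of format $F$ as follows. Place the variables of $f$ in disjoint coordinates of the receiving blocks. Then multiply by $\|x_i\|^{d_i-d'}$ in case (a), and by the $(d_i-d')$-th power of an unused coordinate in case (b). Let $\pi$ be the map that extracts and normalizes the subvectors carrying the blocks of $F'$.

**Lemma 2.2.** *There is $\gamma>0$, independent of $f$, with the following properties.*

1. *If $\lambda(f)=\max|f|>0$, then $\lambda(\iota f)=\max|\iota f|=\gamma\lambda(f)$. Moreover, $\pi$ sends maximizers of $|\iota f|$ to maximizers of $|f|$, and at these points every extracted subvector has norm at least $N^{-1/2}$.*
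2. *For $\tau>0$, the set $\{|\iota f|>\gamma\tau\}$ has at least as many connected components as $\{|f|>\tau\}$.*

*Proof.* On $\Sigma$ we have $\iota f(x)=w(x)f(\pi x)$, where $w$ is a monomial in the unused coordinates and the norms of the subvectors. Put $\gamma=\max w=\max|w|$. Every feasible point for $F'$ has a preimage under $\pi$ with $w=\gamma$. When $|w|=\gamma$, a subvector of degree $e$ has squared norm 1 in case (a) and $e/d_i$ in case (b). This proves (1). For (2), note that $\pi$ maps the first set continuously onto the second. $\square$

## 3. Cubic Forms

We first turn a formula into a short computation with unit quaternions, and then turn that computation into a cubic form.

Let $\mathbb G$ be the group of unit quaternions modulo $\pm1$. It is isomorphic to $SO(3)$, and hence simple. We give it the bi-invariant metric $\operatorname{dist}(x,y)=\min|x\pm y|$. A *word* is a product of variables, inverses of variables and constants. Its *length* is the number of occurrences of variables. We write $\operatorname{Im}x$ for the vector part of a quaternion $x$.

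**Lemma 3.1.** *There are open balls $U_0,U_1\subset\mathbb G$ about $1$ and $\mathbf k$, of equal radius $\delta\le1/4$, a number $\delta_0>0$, and words $\mathrm{AND}(x,y)$ and $\mathrm{TRUE}(x)$ with rational constants, such that:*

1. *$\mathrm{AND}(x,y)\in U_0$ if $x\in U_0$ or $y\in U_0$, whatever the other argument is;*
2. *$\mathrm{AND}(x,y)\in U_1$ if $x,y\in U_1$;*
3. *$\mathrm{TRUE}(e^{\mathbf i\theta})$ lies in $U_0$ if $\cos2\theta\le0$, and in $U_1$ if $|\theta|\le\delta_0$.*

*Proof.* Choose $\alpha,\beta$ with $\alpha\mathbf k\alpha^{-1}=\mathbf i$ and $\beta\mathbf k\beta^{-1}=(\mathbf i+\mathbf j)/\sqrt2$. Let $A(x,y)$ be the commutator of $\alpha x\alpha^{-1}$ and $\beta y\beta^{-1}$. In $\mathbb G$ we have $A(1,y)=A(x,1)=1$ and $A(\mathbf k,\mathbf k)=\mathbf k$. Bi-invariance gives

$$
\begin{aligned}
\operatorname{dist}(A(x,y),1)&\le2\min\{\operatorname{dist}(x,1),\operatorname{dist}(y,1)\},\\
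\operatorname{dist}(A(x,y),\mathbf k)&\le2\operatorname{dist}(x,\mathbf k)+2\operatorname{dist}(y,\mathbf k).
\end{aligned}
$$

The words $D(x)=A(x,x)$ and $D^*(x)=\mathbf kD(\mathbf kx)$ both fix $1$ and $\mathbf k$. The derivative of $D$ vanishes at $1$, and that of $D^*$ vanishes at $\mathbf k$. Hence $D^*\circ D$ has zero derivative at both points. For small $\delta$, it maps the balls of radius $4\delta$ about these points into the balls of radius $\delta/2$. Thus $\mathrm{AND}=D^*\circ D\circ A$ satisfies (1) and (2), with values in the balls of radius $\delta/2$.

The compact set $X=\{e^{\mathbf i\theta}:\cos2\theta\le0\}\subset\mathbb G$ does not contain 1. By simplicity, for each $x_0\in X$ the element $\mathbf k$ is a product of conjugates of $x_0^{-1}$ and its inverse. Replacing $x_0^{-1}$ by $xx_0^{-1}$ in this product gives a word that equals $\mathbf k$ at $x=1$ and equals $1$ at $x=x_0$. The preimages of $U_0$ under finitely many such words cover $X$. Take at least two words in this cover, and let $\mathrm{TRUE}$ be their iterated $\mathrm{AND}$. It maps $X$ into the ball of radius $\delta/2$ about 1, and maps $1$ to $\mathbf k$.

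Finally, words depend uniformly continuously on their constants, and rational unit quaternions are dense. The margin $\delta/2$ therefore allows us to make all constants rational. Continuity then gives $\delta_0$. $\square$

Put $\mathrm{OR}(x,y)=\mathbf k\,\mathrm{AND}(\mathbf kx,\mathbf ky)$. It has properties (1) and (2) with $U_0$ and $U_1$ exchanged. From now on we lift the constants to unit quaternions in an arbitrary way.

A *program* is a sequence of $h\ge2$ *lines*. The first line is the input, a complex number $\zeta$ of modulus one. Each later line is a word of positive length in the earlier lines, with rational constants. The last line is the output, and lines that do not contribute to it are deleted. Let $\psi(\zeta)$ be the norm of the vector part of the output.

**Lemma 3.2.** *There is a constant $C_0\ge2$ with the following property. For all integers $p,b\ge1$, a formula with at most $pb$ clauses can be converted into a program with at most $C_0p$ lines, each of length at most $C_0^b$, such that $\max\psi>3/4$ if the formula is satisfiable and $\max\psi<1/4$ otherwise. The conversion takes time polynomial in $pC_0^b$. Changing the signs of literals changes only the constants.*

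*Proof.* Fix an even integer $R$ with $\pi/(2R-2)\le\delta_0$. Number the variables by integers $0\le j<3pb$. The first lines of the program are $\zeta^{R^{bi}}$ for $0\le i<3p$, each being the $R^b$-th power of the preceding one. Every $\zeta^{R^j}$ is then a word of length at most $R^b$.

Represent variable $j$ by $\mathrm{TRUE}(\zeta^{R^j})$, its negation by $\mathrm{TRUE}(\mathbf i\zeta^{R^j})$, and a clause by the $\mathrm{OR}$ of its literals. Split the clauses into at most $p$ groups of size at most $b$. Each group becomes one line, namely a balanced $\mathrm{AND}$ tree of its clauses. This line has length $2^{O(b)}$. Fewer than $p$ further lines take the $\mathrm{AND}$ of the groups.

Given $\zeta=e^{\mathbf i\theta}$, declare variable $j$ true when $\cos(2R^j\theta)>0$. Every false literal then evaluates into $U_0$. If the formula is unsatisfiable, some clause evaluates into $U_0$. By Lemma 3.1(1), so does the output.

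Conversely, given a satisfying assignment, let $\beta_j=0$ for true variables and $\beta_j=1$ for false ones. Put $\theta=\frac\pi2\sum_j\beta_jR^{-j}$. Since $R$ is even, $R^j\theta$ lies within $\delta_0$ of $\pi\beta_j/2$ modulo $\pi$. Every true literal evaluates into $U_1$, and hence so do all clauses and the output. $\square$

We now attach two forms to a program. Their variables are grouped into *nodes*. Two nodes $u_0,z_1$ are complex numbers. All other nodes are quaternions and are called *gates*. Suppose that line $j\ge2$ is the word $c_0x_1c_1\cdots x_lc_l$ with constants $c_i$. We introduce gates $u_{j,1},\dots,u_{j,l},z_j$ with the rules

$$u_{j,1}\leftarrow u_0c_0x_1c_1,\qquad u_{j,i}\leftarrow u_{j,i-1}x_ic_i\quad(2\le i\le l),\qquad z_j\leftarrow\bar u_0u_{j,l}.$$

Here a letter $x_i$ that denotes line $j'$, or its inverse, is read as $z_{j'}$, or $\bar z_{j'}$.

Write $\xi_a$ for the node with label $a$. Each rule has the shape $\xi_a\leftarrow B_a(\xi_{a'},\xi_{a''})$, where the *parents* $a',a''$ are distinct earlier nodes. The map $B_a$ is real-bilinear and satisfies $|B_a(\xi,\eta)|=|\xi||\eta|$. We add a last gate $t$ with parents $u_0,z_h$. Let $\Gamma$ be the number of gates, put $\varepsilon=2^{-\Gamma-4}$, and define

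$$
\begin{aligned}
f_0&=\langle z_1,u_0^2\rangle+\varepsilon\sum_{\text{gates }a\ne t}\langle\xi_a,B_a(\xi_{a'},\xi_{a''})\rangle,\\
f&=f_0+\varepsilon\langle t,u_0\operatorname{Im}z_h\rangle,\qquad g=f_0+\tfrac12\varepsilon\langle t,u_0z_h\rangle.
\end{aligned}\tag{3.1}
$$

Collect the nodes $z_j$ in a vector $z$, and all other nodes in a vector $u$. Both $f$ and $g$ are quadratic in $u$ and linear in $z$. We maximize them over $\|u\|=\|z\|=1$.

**Lemma 3.3.** *The forms (3.1) have the following properties.*

1. *$\lambda(g)$ does not depend on the constants of the program.*
2. *If $\max\psi>1/2$, then $\lambda(f)>\lambda(g)$.*
3. *If $\lambda(f)\ge\lambda(g)$, then every maximizer of $f$ has $z_1\ne0$ and $\psi(z_1/|z_1|)>3/8$.*

*Proof.* Write $\xi_a=r_a\omega_a$ with $r_a\ge0$ and $|\omega_a|=1$. The constraints involve only the radii $r_a$. Put $w_0=|z_1||u_0|^2$, and put $w_a=\varepsilon r_ar_{a'}r_{a''}$ for each gate $a$. Define the defects

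$$\Delta_0=|\omega_{z_1}-\omega_{u_0}^2|,\qquad\Delta_a=|\omega_a-B_a(\omega_{a'},\omega_{a''})|\quad(a\ne t).$$

Let $S=\sum w_a$. Here and in (3.2), the sums run over $0$ and the gates other than $t$. Then

$$f\le S-\tfrac12\sum w_a\Delta_a^2+w_t|\operatorname{Im}\omega_{z_h}|,\qquad g\le S-\tfrac12\sum w_a\Delta_a^2+\tfrac12w_t,\tag{3.2}$$

and each bound is attained by a suitable $\omega_t$.

For every input $\zeta$ there are *exact* directions, with $\omega_{z_1}=\zeta$ and all defects zero. For these directions, $\omega_{z_j}$ is line $j$ of the program. So for fixed radii the maximum of $g$ is $S+w_t/2$, which proves (1).

We next estimate the radii at a global maximizer of $f$ or of $g$, with value $\lambda$. The point with $u_0=z_1=1$ and all gates zero shows that $\lambda\ge1$. Also $\lambda\le w_0+\varepsilon\Gamma$. Hence $w_0\ge1/2$ and $\lambda\le3/2$. We claim that

$$r_a\le2\varepsilon r_{a'}r_{a''}\ \text{ for every gate }a,\qquad r_a\ge\tfrac14\varepsilon r_{a'}r_{a''}\ \text{ for }a\ne t.\tag{3.3}$$

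The claim is proved from the last gate backwards. For $t$ it follows directly from (2.1). For another gate $a$, condition (2.1) reads

$$\kappa_a\xi_a=\varepsilon B_a(\xi_{a'},\xi_{a''})+e_a,\qquad\kappa_a\in\{\lambda,2\lambda\}\subset[1,3],$$

where $e_a$ comes from the terms of the gates that have $a$ as a parent. By induction each of these gates has radius at most $2\varepsilon r_a$. Thus $|e_a|\le2\varepsilon^2\Gamma r_a\le r_a/2$. It follows that $r_a/2\le\varepsilon r_{a'}r_{a''}\le4r_a$, which is (3.3).

By (3.3), all radii other than $r_t$ are positive. At a maximizer of $g$, condition (2.1) then gives $r_t>0$ as well. Put $\rho=|z_h|$. Every gate other than $t$ is $z_h$ or an ancestor of $z_h$, so its radius is at least $\rho$. Therefore

$$w_0\ge\rho^2/2,\qquad w_a\ge r_a^2/2\ge\rho^2/2\quad(a\ne t),\qquad w_t\le2\varepsilon^2\rho^2.\tag{3.4}$$

To prove (2), take the radii of a maximizer of $g$, and use exact directions for an input with $\psi(\zeta)>1/2$. Since $w_t>0$, we get $\lambda(f)\ge S+w_t\psi(\zeta)>S+w_t/2=\lambda(g)$.

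To prove (3), take a maximizer of $f$. With its radii, $\lambda(f)\ge\lambda(g)\ge S+w_t/2$. If $r_t=0$, then (3.2) gives $\lambda(f)\le S$, so $g$ has a maximizer with $r_t=0$. This was excluded above. Hence $w_t>0$, and (3.2) gives

$$|\operatorname{Im}\omega_{z_h}|\ge\tfrac12,\qquad\sum w_a\Delta_a^2\le w_t.$$

By (3.4), every defect is at most $2\varepsilon$.

Compare the directions $\omega_a$ with the exact directions for the input $\omega_{z_1}$. For the exact direction of $u_0$, take the square root of $\omega_{z_1}$ nearest to $\omega_{u_0}$. The error at $u_0$ is then at most $2\varepsilon$. The error at a gate is at most $2\varepsilon$ plus the errors at its two parents. So the error at $z_h$ is less than $2^{\Gamma+1}\varepsilon=1/8$, and $\psi(\omega_{z_1})>3/8$. $\square$

For the program of a formula, Lemmas 3.2 and 3.3 give

$$\lambda(f)>\lambda(g)\ \text{ if the formula is satisfiable},\qquad\lambda(f)<\lambda(g)\ \text{ otherwise}.\tag{3.5}$$

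**Theorem 3.1.** *Assume ETH and fix $0<\eta<1$. For cubic forms on the unit sphere of $\mathbb R^n$, no algorithm with running time $2^{o(n)}L^{O(1)}$ can*

1. *solve Compare, or*
2. *find a unit vector $y$ such that $|\langle y,x^*\rangle|\ge\eta$ for some global maximizer $x^*$.*

*Proof.* Apply Lemma 3.2 with $b=1$ to a formula with $\nu$ clauses. The forms (3.1) have $O(\nu)$ real variables and coefficients of $O(\nu)$ bits. Regard them as cubic forms on the sphere $\|u\|^2+\|z\|^2=1$. This multiplies both maxima by $2/\sqrt{27}$, so (1) follows from (3.5).

For (2), fix a large integer $l$, and search for a satisfying assignment $l$ variables at a time. A partial assignment has $2^l$ extensions to the next $l$ variables. Encode each extension by adding unit clauses to the formula. The resulting $2^l$ formulas differ only in the signs of literals. By Lemma 3.3(1) and (3.5), the form $f$ of a satisfiable one has a larger maximum than that of any unsatisfiable one.

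Add these $2^l$ cubic forms in disjoint sets of variables. The sum has $O(2^l\nu)$ variables. If the summands have maxima $\lambda_j>0$, the sum is at most $\sum_j\lambda_j\|x^{(j)}\|^3$. Hence each maximizer is supported on a single summand with the largest $\lambda_j$. A vector $y$ as in (2) has norm at least $\eta$ on that summand, and at most $\eta^{-2}$ summands have this property.

We continue the search only in these summands. If the partial assignment extends to a satisfying one, so does one of the retained extensions. The search makes $O(\nu\,\eta^{-2\lceil3\nu/l\rceil})$ calls, each of cost $2^{o(\nu)}$. For large $l$ this contradicts ETH. $\square$

## 4. General Formats

We say that a format *carries $\nu$ clauses* if it has the following two properties.

- **(A)** From a formula with at most $\nu$ clauses one can compute, in time $N^{O(1)}$, forms $f,g,\phi$ of this format and an accuracy $L=N^{O(1)}$. The maximum of each form equals the maximum of its absolute value. The formula is satisfiable if and only if $\lambda(f)>\lambda(g)$. Its satisfiability can also be decided, in time $N^{O(1)}$, from any point within $2^{-L}$ of a maximizer of $|\phi|$.
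- **(B)** For some form $f$ of this format and some $\tau>0$, the set $\{|f|>\tau\}\subset\Sigma$ has at least $2^\nu$ connected components.

The procedures in (A) are uniform in the format. By Lemma 2.2, both properties pass from a format to any format containing it.

**Lemma 4.1.** *If $k\ge C$, the format carries $\lfloor ck\log(2q/k)\rfloor$ clauses.*

*Proof.* In Lemma 3.2 take

$$p=\lfloor k/(72C_0^2)\rfloor,\qquad b=1+\lfloor\log(q/k)/\log C_0\rfloor.$$

Then $pb\ge ck\log(2q/k)$. In (3.1), the dimension of $z$ is at most $4C_0p\le k/6$, and that of $u$ is at most $4(C_0^{b+1}p+2)\le q/6$.

Write $f=u^\top A_f(z)u$ with $A_f(z)$ symmetric, and do the same for $g$. Since $A_f$ is linear, $\lambda(f)=\max_{\|z\|=1}\|A_f(z)\|$. This is also the maximum of the trilinear form $u^\top A_f(z)v$. So (3.5) holds for the two trilinear forms.

Let $\phi$ be the trilinear form with the block diagonal matrix $A_f(z')\oplus A_g(z'')$. The norm of this matrix is at most $\max\{\lambda(f)\|z'\|,\lambda(g)\|z''\|\}$. Thus every maximizer of $|\phi|$ has $z''=0$ if the formula is satisfiable, and $z'=0$ otherwise. A trilinear format with dimensions at most $q/3,q/3,k/3$ is contained in the given one, by rule (b) applied to the owners of positions 1, 2 and 3. This proves (A).

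For (B), put $M=2^{pb}$ and use the program with lines $\zeta,\zeta^{2^b},\zeta^{2^{2b}},\dots,\zeta^M$. Take all nodes to be complex, which does not affect the proof of Lemma 3.3. By that lemma, $\operatorname{Im}z_1^M\ne0$ at every maximizer of $f$. The same holds at every maximizer of $|u^\top A_f(z)v|$, because there $z$ or $-z$ is part of a maximizer of $f$.

Let $\zeta$ be an $M$-th root of unity. Multiply each node other than $t$ by its exact direction for the input $\zeta$, and multiply $t$ by the exact direction of $u_0$. This preserves $f$ and multiplies $z_1$ by $\zeta$. Hence the maximizers meet at least $M$ of the sectors that make up $\{\operatorname{Im}z_1^M\ne0\}$. By compactness, a superlevel set at a level close to the maximum stays inside these sectors. It therefore has at least $M$ components. $\square$

When enough degrees are available, constraints can be imposed by ordinary sums of squares. Consider a format with blocks $(k_j+1,2e_j)$, and let $y_j\in\mathbb R^{k_j}$ be affine coordinates on block $j$. Call a polynomial in $y=(y_j)$ *admissible* if its degree in each $y_j$ is at most $e_j$.

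A *digit of base $K=2^b$* is a list of admissible polynomials $\ell_a,v_a$, for $0\le a<K$, such that each $\ell_av_a$ is admissible. It has $b$ *bits*. A family of digits is *free* if the following holds for every choice of one value $a^*$ per digit. There is a point $y$, with all coordinates in $[0,1]$, at which each digit satisfies

$$\ell_a(y)=a^*\ \text{ for all }a,\qquad v_{a^*}(y)=1,\qquad v_a(y)=0\ \text{ for }a\ne a^*.$$

**Lemma 4.2.** *Suppose that such a format has a free family of digits with $\beta$ bits in total, with rational coefficients and computable in time $N^{O(1)}$. Replace any number of its quadratic blocks by pairs of linear blocks of the same dimension. The resulting format carries $\lfloor\beta/7\rfloor$ clauses.*

*Proof.* We use the standard reduction to one-in-three satisfiability (Schaefer 1978). A clause $l_1\vee l_2\vee l_3$ holds if and only if four new Boolean variables $p_1,\dots,p_4$ can be chosen so that each of the triples

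$$(\neg l_1,p_1,p_2),\qquad(l_2,p_2,p_3),\qquad(\neg l_3,p_3,p_4)$$

has sum one. So a formula with $\nu$ clauses becomes a system of such equations in at most $7\nu$ Boolean variables. Assign a bit to each variable. Represent that bit by the sum of the $v_a$ over those $a$ whose binary expansion has a 1 in the corresponding place.

Let $\mathcal P$ consist of the following admissible polynomials. For each equation, take the sum of its three literals minus one. For each digit, take

$$\ell_a-\ell_0,\qquad(\ell_a-a)v_a,\qquad\sum_av_a-1.$$

Let $K$ be the largest base, put $\eta=1/(20K)$, and set $P=1-\eta^{-2}\sum_{p\in\mathcal P}p^2$. By freeness, a solution of the Boolean system gives a point of the unit cube with $P=1$.

Conversely, suppose that $P(y)>0$, so that $|p(y)|<\eta$ for all $p\in\mathcal P$. For each digit let $a^*$ be the digit value nearest to $\ell_0(y)$. For $a\ne a^*$ we have $|\ell_a-a|\ge1/4$, and so $|v_a|\le4\eta$. Every bit polynomial is therefore within $4K\eta=1/5$ of the corresponding bit of $a^*$. These rounded bits satisfy each equation up to an error less than $3/5+\eta<1$, and hence exactly. They are also locally constant on $\{P>0\}$.

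Let $\bar P$ be the homogenization of $P$ to the degrees $2e_j$. It is nonpositive outside the affine chart. On the spheres, $\bar P\le0$ if the formula is unsatisfiable. Otherwise

$$\lambda(\bar P)\ge\prod_j(1+k_j)^{-e_j}\ge2^{-N^{O(1)}}.$$

Polarize $\bar P$ in each replaced block, obtaining a form $\tilde P$ that is symmetric in each new pair $x_j',x_j''$. Let $\Omega$ be the product of $\langle x'_j,x''_j\rangle$ over these pairs and of $\|x_j\|^{2e_j}$ over the other blocks. Let $M$ be four times the sum of the absolute coefficients of $\tilde P$, and put

$$f=\phi=M\Omega+\tilde P,\qquad g=M\Omega.$$

These forms are either positive on $\Sigma$ or odd in some block. So their maxima equal the maxima of their absolute values, and $\lambda(g)=M$.

Suppose that $|f(x)|>M$. Then $|\Omega(x)|>3/4$. Change the signs of the $x_j''$ so that all inner products are positive, which makes $f>M$. As a function of one pair, $f=x'^\top Hx''$, where $H$ is symmetric and

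$$H=\alpha I+H',\qquad\alpha>3M/4,\qquad\|H'\|\le M/4.$$

Since $H$ is positive definite, $x'^\top Hx''\le\frac14(x'+x'')^\top H(x'+x'')$. Replacing both vectors by their normalized sum therefore does not decrease $f$. Doing this for all pairs defines a continuous map $x\mapsto x^\circ$ from $\{|f|>M\}$ onto $\{\bar P>0\}$, with $|f(x)|\le M+\bar P(x^\circ)$.

Thus $\max|f|\le M$ for an unsatisfiable formula, and $\max|f|\ge M+2^{-N^{O(1)}}$ for a satisfiable one. Evaluating $|f|$ near a maximizer distinguishes the two cases, which proves (A). If the Boolean equations are omitted, all $2^\beta$ bit strings occur on $\{\bar P>0\}$. This proves (B). $\square$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following statements hold for every format of order at least three.*

1. *Satisfiability of a formula with at most $c\log E-C\log N$ clauses reduces, in time $N^{O(1)}$, to one instance of Locate in this format. It also reduces to one instance of Compare in this format.*
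2. *Some form of this format has finitely many KKT points and at least $E^c/N^C$ strict local maximizers.*
3. *$c(W+\log N)\le\log(NE)\le C(W+\log N)$.*

*Proof.* We first show that the format carries $\nu$ clauses for some $\nu\ge0$ with

$$W=O(\nu+\log N).\tag{4.1}$$

We give one construction for each of $W_1,W_2,W_3$ and take the best of the three.

By containment rule (a) and Lemma 4.2, a quadratic block with $r$ affine variables is *supplied* by one block of even degree with $m_i\ge r$. It is also supplied by two blocks of odd degree with $m_i\ge r$. In the first two constructions we use

$$v_a=\prod_{a'\ne a}\frac{\ell_{a'}-a'}{a-a'}.\tag{4.2}$$

*The term $W_1$.* For each $i\in J$ with $d_i\ge4$ and $m_i\ge2$, let $K$ be the largest power of two with $2K\le d_i$. By rule (b), block $i$ contains a block $(m_i,2K)$. Each of its $m_i-1$ affine variables $y$ gives a digit of base $K$, with $\ell_a=Ky$ and $v_a$ as in (4.2). These digits are free, and $d_i<4K\le K^3$. The other blocks contribute at most $2m+\log N$ to $W_1$. So the number $\beta_1$ of bits obtained satisfies

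$$W_1\le6\beta_1+2m+\log N.$$

*The term $W_2$.* Let $r_j$ be the number of blocks $i\in J$ with $2^j\le m_i<2^{j+1}$. They supply at least $\lfloor r_j/2\rfloor$ quadratic blocks with $2^j$ affine variables each. If $r_j\ge16$, let $K$ be the largest power of two with $4K^2\le r_j$.

We use a code with disjoint recovery sets, as in private information retrieval (Fazeli *et al.* 2015). Index $2K^2$ of the supplied blocks by the points $Q$ and the nonvertical lines $\Lambda$ of the affine plane over $\mathbb F_K$. Label the slopes by $0,\dots,K-1$. For a point $Q$ and a coordinate $l\le2^j$, define a digit by (4.2) and

$$\ell_a=K^2\Big(y_{\Lambda,l}-\sum_{Q'\in\Lambda\setminus\{Q\}}y_{Q',l}\Big),$$

where $\Lambda$ is the line of slope $a$ through $Q$. These $K$ linear forms involve disjoint sets of blocks, so $v_a$ and $\ell_av_a$ are admissible. The family is free, as one sees by taking $y_{Q,l}=a^*/K^2$ and $y_{\Lambda,l}=\sum_{Q\in\Lambda}y_{Q,l}$.

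Class $j$ gives $2^jK^2\log K$ bits, and $r_j<16K^2\le K^6$. So the total number $\beta_2$ of bits satisfies

$$\sum_j2^jr_j\log r_j\le96\beta_2+4m,$$

where the sum runs over the nonempty classes. On the other hand, $W_2\le\sum_j2^{j+1}r_j\log X_j$ with $X_j=m/2^j\ge1$. A term with $r_j^2\ge X_j$ is at most $4\cdot2^jr_j\log r_j$. The remaining terms add up to at most $2m\sum_jX_j^{-1/2}\log X_j=O(m)$. Hence $W_2=O(\beta_2+m)$.

*The term $W_3$.* If $k\ge m/16$, then $W_3\le32k\log(2q/k)$. For $k\ge C$ we apply Lemma 4.1. For $k<C$ we have $W_3=O(\log N)$.

Now let $k<m/16$. Any subset of $J$ with $\sum m_i=m'$ supplies quadratic blocks having at least $(m'-k)/2$ affine variables in total. To see this, sort its blocks of odd degree by size and pair consecutive ones. Given two disjoint sets of supplied blocks, we form a digit of base $K$ by taking $\ell_a=Ky$ for one variable $y$ of the first set, and taking $K$ variables of the second set as the $v_a$. Digits that use different variables are free. There are two cases.

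- If $q<2m$, then $W_3\le3m$. Split $J$ into two parts, each with $\sum m_i\ge(m-k)/2$. Each part supplies at least $m/5$ variables. This gives $\lfloor m/10\rfloor$ digits of base 2.
- If $q\ge2m$, the owners of positions 1 and 2 lie outside $J$, and they supply a quadratic block with $q$ variables. Together with $J$, this gives $\lfloor m/5\rfloor$ digits of base $K$, where $K$ is the largest power of two not exceeding $q/m$. Here $W_3\le m\log(6K)\le4m\log K$.

Since $m>16$, in both cases $W_3$ is at most a constant times the number of bits. As $m\le W_3$, the three estimates prove (4.1).

By Lemma 2.1, (4.1) gives $\nu\ge c\log E-C\log N$. Property (A) then proves (1).

By (B), after a change of sign if necessary, some set $\{f>\tau\}$ has at least $2^{\nu-1}$ components. On the closure of each, the maximum of $f$ exceeds its boundary values. A small generic perturbation of $f$ therefore has at least $2^{\nu-1}$ local maximizers. It has at most $2^sE\le NE$ KKT points, so these maximizers are strict. This proves (2), and also shows that $2^{\nu-1}\le NE$. Together with (4.1) and Lemma 2.1, the last inequality proves (3). $\square$

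**Remark 4.1.** For sufficiently large shifts, the iteration of Wang (2015) is a continuous map that fixes the KKT points and increases $f$ elsewhere. Each maximizer in Theorem 4.1(2) therefore attracts a neighborhood. Thus the shifted power method can have $E^c/N^C$ attracting limits in every format.

## 5. Algorithm and Complexity

In this section a quantity is called *moderate* if it is at most $(NEL)^{O(1)}$. By Theorem 4.1(3), $2^W$ is moderate.

We first remove the first block if it is linear. If $d_1=1$, write $f=\langle x_1,p\rangle$, where $p$ is a vector of forms in the other blocks, and replace $f$ by $\|p\|^2$. This squares the nonnegative number $\lambda(f)$. A nonzero integer form is nonzero at some point with entries in $\{1,\dots,d+1\}$, so $\lambda(f)\ge2^{-N^{O(1)}}$ unless $f=0$. Hence $x_1=p/\|p\|$ can be recovered at the cost of a moderate number of extra bits.

After this step the form has degree at most $2d_i$ in each block $i\in J$. It has at most one further block, denoted by $x_0$, which has dimension $q+1$ and degree 2. We keep the notation $f$, $\Sigma$ and $s$ for the new problem.

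For a real vector $a=(a_i)$, let $V(a)=\max_{x\in\Sigma}(f(x)+\langle a,x\rangle)$. The corresponding KKT system is

$$\nabla_{x_i}f(x)+a_i-\mu_ix_i=0,\qquad x_i^\top x_i-1=0\qquad\text{for all blocks }i.\tag{5.1}$$

It has $D\le3(m+q)$ equations and the same number of unknowns. We shall also use the equation

$$v-f(x)-\langle a,x\rangle=0.\tag{5.2}$$

Group the unknowns as $(x_i,\mu_i)$ for $i\in J$, with two more groups $x_0$ and $\mu_0$ if block 0 is present. We bound the degree of every equation by $2d_i$ in group $i$, by 1 in $\mu_0$, and by 2 in $x_0$. The only exception is that the $q+1$ gradient equations of block 0 have degree 1 in $x_0$. For these bounds, the multihomogeneous Bézout number of any $D$ of the $D+1$ equations is at most

$$B=D\,2^{3m+2}\prod_{i\in J}\binom D{m_i+2}(2d_i)^{m_i+2}\le D\,2^{O(W)}.$$

So $B$ is moderate. We use two published results.

- **Solving** (Safey El Din & Schost 2018, Theorem 1). Consider a square integer system with positive degree bounds in all groups of unknowns. A rational univariate parametrization of its nonsingular complex solutions can be computed in time polynomial in the Bézout number and the input size. The algorithm succeeds with probability at least $21/32$. Otherwise it fails or returns a parametrization of smaller degree.
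- **Resultants** (Gelfand *et al.* 1994; Sombra 2004, Theorem 1.1). The resultant $\operatorname{Res}$ of $D+1$ polynomials with the above degree bounds is a nonzero integer polynomial in their coefficients. It vanishes when they have a common zero. It is homogeneous of degree at most $B$ in the coefficients of each polynomial. Its own coefficients are at most $Z^{(D+1)B}$ in absolute value, where $Z$ bounds the number of monomials in each polynomial.

We also use the standard root separation bounds and root approximation algorithms for univariate integer polynomials (Basu *et al.* 2006).

**Lemma 5.1.** *There is a nonzero polynomial $\Theta(a)$ of degree $2^{N^{O(1)}}$ such that all complex solutions of (5.1) are nonsingular whenever $\Theta(a)\ne0$.*

*Proof.* The singular solutions are the critical points of the map $(x,\mu)\mapsto(\mu_ix_i-\nabla_{x_i}f)_i$ on the smooth variety defined by $x_i^\top x_i=1$. By generic smoothness, the critical values are not Zariski dense. They form a projection of the variety defined by (5.1) and the vanishing of its Jacobian determinant. Bézout's inequality (Heintz 1983) places them in a hypersurface of the stated degree. $\square$

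**Lemma 5.2.** *Let $y$ be a rational vector of moderate bit size. There is $P\in\mathbb Z[t,v]$, of moderate degree and coefficient bit size, such that $P(0,\cdot)\ne0$ and $P(t,V(ty))=0$ for all real $t$.*

*Proof.* We use the perturbed resultant of Canny (1990). Let $\Phi_{a,v}$ denote the $D+1$ polynomials in (5.1) and (5.2). Choose a system $\Psi$ with the same degree bounds, with moderate integer coefficients, and with $\operatorname{Res}(\Psi)\ne0$. Then

$$R(\eta,a,v)=\operatorname{Res}(\Phi_{a,v}+\eta\Psi)$$

is nonzero, since its leading coefficient in $\eta$ is $\operatorname{Res}(\Psi)$. Its degree and the logarithm of the sum of its absolute coefficients are moderate. Let $R_0(a,v)$ be its lowest nonzero coefficient in $\eta$.

Let $a$ be real with $\Theta(a)\ne0$. A maximizer attaining $V(a)$ gives a nonsingular solution of (5.1) and (5.2) in the unknowns $(x,\mu,v)$. By the implicit function theorem it persists under the perturbation. So $R(\eta,a,v_\eta)=0$ for some $v_\eta$ tending to $V(a)$ as $\eta\to0$. Dividing by the lowest power of $\eta$ and passing to the limit gives $R_0(a,V(a))=0$. By continuity of $V$, this holds for all real $a$.

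Choose a vector $a^0$ with moderate integer entries such that $R_0(a^0,\cdot)\ne0$. Take the lowest nonzero coefficient in $\tau$ of $R_0(ty+\tau a^0,v)$. Divide it by the largest power of $t$ that divides it, and clear denominators. By continuity of $V$, the result $P$ has the required properties. $\square$

In particular, $\lambda(f)=V(0)$ is a root of a nonzero integer polynomial of moderate degree and bit size. The next lemma is what allows degenerate instances to be solved by perturbation.

**Lemma 5.3.** *There is a moderate bound $T$, depending only on the format and $L$, such that every $x\in\Sigma$ with $f(x)\ge\lambda(f)-2^{-T}$ lies within $2^{-L-1}$ of a global maximizer.*

*Proof.* Put $\delta=2^{-2L-5}$. Choose a rational $y$ of moderate bit size with $\|y-x\|\le\delta/\sqrt s$, and take $P$ from Lemma 5.2. The function $H(t)=(V(ty)-V(0))/t$ is continuous for $t>0$. By compactness, as $t\downarrow0$ it tends to

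$$H_0=\max\{\langle y,x^*\rangle:\ x^*\text{ is a global maximizer of }f\}.$$

The polynomial $Q(t)=P(t,V(0)+rt)$ vanishes identically for at most $\deg P$ values of $r$. So we can choose a rational $r\in(H_0,H_0+\delta)$, of moderate bit size, with $Q\ne0$.

After clearing denominators, the coefficients of $Q$ are values at $V(0)$ of integer polynomials of moderate degree and bit size. By Liouville's inequality, the absolute values of the nonzero ones lie between $2^{-T_1}$ and $2^{T_1}$ for a moderate $T_1$ independent of $x$. By Cauchy's bound, $Q$ has no root in $(0,t_0]$, where $t_0=2^{-2T_1-2}$. Hence $H\ne r$ on this interval, and so $H(t_0)<r<H_0+\delta$.

Choose $T$ with $2^{-T}\le\delta t_0$. Using $x$ as a feasible point gives

$$H(t_0)\ge\langle y,x\rangle-2^{-T}/t_0\ge s-2\delta.$$

Thus $H_0>s-3\delta$, and some maximizer $x^*$ satisfies $\langle x,x^*\rangle>s-4\delta$. Therefore $\|x-x^*\|^2<8\delta=2^{-2L-2}$. $\square$

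**Algorithm 5.1.**

**Input:** a form $f$, prepared as above, and an integer $T$.

**Output:** a point $x\in\Sigma$ with $f(x)\ge\lambda(f)-2^{-T}$, given to any requested number of bits.

**Step 1.** Let $M$ be 100 times the degree bound in Lemma 5.1. Draw the coordinates of $a$ independently and uniformly from $\{2^{-T-2}j/(MD):1\le j\le M\}$.

**Step 2.** Run the algorithm of Safey El Din and Schost on (5.1) five times. Keep a parametrization of largest degree.

**Step 3.** Evaluate $f$ at the real solutions with error at most $2^{-T-2}$. Return a solution with the largest computed value.

**Theorem 5.1.** *For every format of order at least three and every input, Locate and Compare can be solved with probability at least $2/3$ in $(NEL)^{O(1)}$ bit operations.*

*Proof.* For moderate $T$, all steps of Algorithm 5.1 take moderate time. By the Schwartz–Zippel lemma, $\Theta(a)\ne0$ with probability at least $0.99$. Step 2 succeeds with probability at least $0.99$.

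When both events occur, the computed real solutions include a maximizer of $f+\langle a,\cdot\rangle$. Since $|\langle a,\cdot\rangle|\le2^{-T-2}$ on $\Sigma$, the value of $f$ at that point is at least $\lambda(f)-2^{-T-1}$. Step 3 loses at most another $2^{-T-1}$, so the output is as stated.

For Locate, take $T$ from Lemma 5.3 and round the output with error at most $2^{-L-1}$. For Compare, Lemma 5.2 and root separation show that $\lambda(f)-\lambda(g)$ is either zero or at least $2^{-T'}$ in absolute value, for a moderate $T'$. It then suffices to approximate both maxima to within $2^{-T'-3}$. $\square$

**Corollary 5.1.** *Let $F_1,F_2,\dots$ be a regular sequence of formats of order at least three, meaning that $F_\nu$ is computable in time polynomial in $\nu$ and $\log E(F_\nu)=\Theta(\nu)$. Suppose that $\log N(F_\nu)=o(\nu)$. On these formats, Locate and Compare can be solved in randomized time $E^{O(1)}L^{O(1)}$. Under randomized ETH, neither can be solved in time $E^{o(1)}L^{O(1)}$.*

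*Proof.* The upper bound is Theorem 5.1. By Theorem 4.1(1), there is an integer $A$, depending on the sequence, such that for large $\nu$ a formula with $\nu$ clauses reduces to one instance of format $F_{A\nu}$. The reduction takes time $2^{o(\nu)}$, and the instance has $L=2^{o(\nu)}$. An algorithm with the excluded running time would therefore decide satisfiability in time $2^{o(\nu)}$. $\square$

Theorem 4.1(3) makes the exponent explicit. For cubic forms in $n$ variables, $\log(NE)=\Theta(n)$. For trilinear forms of size $n\times n\times r$ and biquadratic forms on $\mathbb R^n\times\mathbb R^r$, we have $\log(NE)=\Theta(r\log(2n/r))$ throughout the range $2\le r\le n$.

## 6. Conclusion

We proved that, under ETH, locating the maximum of a cubic form over the unit sphere takes time $2^{\Omega(n)}$, even if only a constant correlation with a maximizer is required. For general formats, the generic number of complex KKT points governs the cost of an exact solution, up to the constant in the exponent and polynomial factors in the input size. The lower half of this statement assumes randomized ETH and a regular sequence of formats.

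Three questions remain open here. We do not determine the best exponent of $E$, and our algorithm is randomized. We also do not know whether the optimal value of a cubic form can be approximated to inverse-polynomial relative error in time $2^{o(n)}$.
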